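# Sparse Recovery at the Identifiability Limit in Polynomial Time: Integer and Parametric Dictionaries, Continuous Coefficients, High-Precision Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vector with $d$ continuously distributed nonzeros is almost surely determined by $d+1$ linear measurements in general position. Standard tractable methods approach this limit only for specially designed dictionaries or for coefficients of very different scales. We show that neither is needed when the dictionary has integer entries and the data are accurate to polynomially many bits. For every such dictionary, every support, and independent nonzeros with bounded densities, a deterministic polynomial-time algorithm finds a maximally sparse solution with high probability. It descends a log-determinant cost, adapted from Type II Bayesian estimation, whose local minima are the reduced bases of a lattice. The method extends to real and complex dictionaries that depend polynomially on a fixed number of arbitrary parameters. In particular, $d+O(\log m)$ random sign measurements suffice for vectors of length $m$, as do any $d+1$ Fourier coefficients when $m$ is prime. Conversely, under a standard lattice assumption, adding one point mass to the coefficient distribution makes the problem intractable over general integer dictionaries. We also show that exponentially small noise is necessary for a guarantee that covers all integer dictionaries.**

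***Index Terms*—Compressive sensing, lattice basis reduction, local minima, sparse Bayesian learning, sparse representations, underdetermined inverse problems.**

## I. Introduction

Consider the linear model

$$y=\Phi x+\varepsilon, \tag{1}$$

in which $\Phi$ is a known $n\times m$ dictionary with columns $\phi_i$, the vector $x$ has $d$ nonzero entries, and $\varepsilon$ is noise. When $\varepsilon=0$, the canonical estimate is a *maximally sparse* solution

$$\arg\min_{x'}\|x'\|_0\quad\text{s.t. }\ y=\Phi x'. \tag{2}$$

If every $n$ columns of $\Phi$ are linearly independent and the nonzeros are drawn from a density, then (2) returns $x$ almost surely whenever $d<n$. No larger $d$ is possible, since any $n$ columns represent any signal. We call $d=n-1$ the *identifiability limit*.

Problem (2) is NP-hard [16], and tractable surrogates generally stop well short of this limit. This paper asks whether the randomness that makes $x$ identifiable also makes it computable.

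### A. Dependence on the Coefficient Distribution

Minimum $\ell_1$-norm recovery ignores the nonzero magnitudes, and for Gaussian dictionaries it needs $n$ of order $d\log(m/d)$ [6]. Type II estimation, or sparse Bayesian learning [21], instead minimizes

$$\log|\Sigma|+y^T\Sigma^{-1}y,\qquad \Sigma=\lambda I+\Phi\,\mathrm{diag}[\gamma]\,\Phi^T, \tag{3}$$

over variances $\gamma\ge0$.

Wipf, Rao, and Nagarajan [23] proved that, for any dictionary in general position and any $d<n$, the noiseless version of (3) has no misleading local minima if the ordered magnitudes decay fast enough. The required rate depends on the dictionary and is not given explicitly. They conjectured that equal magnitudes are the hardest case. They closed by asking how the distribution of the nonzeros affects recovery, and which algorithm is optimal when that distribution is known.

Later work addressed the second question for random dictionaries. Wu and Verdú [24] identified the optimal measurement rate. Message passing attains it asymptotically with specially constructed, spatially coupled dictionaries [5], [13]. For dictionaries with i.i.d. entries and Gaussian nonzeros, message passing leaves a gap proportional to the dimension even when it knows the prior [13]. This gap is commonly regarded as a computationally hard phase.

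Less is known for arbitrary dictionaries. Chandrasekaran, Meka, and Stavropoulos [3] obtain small prediction error in polynomial time on random supports, but do not identify the support. The algebraic construction in [22] finds all sparse solutions, but is tractable only for small problems.

Our tool is lattice basis reduction [15]. It is known to overcome apparent computational barriers when the *unknowns* are discrete and the data are random, as in subset sum [8], [14], regression with coefficients in a known discrete set [9], and noiseless clustering [25]. Here the unknowns are continuous and the dictionary is arbitrary. What is discrete is the subspace spanned by the active columns.

The idea of finding a hidden integer subspace from the integer relations of a single vector is not new. It underlies integer relation detection [11] and the orthogonal lattice attack of Nguyen and Stern [17], which was analyzed for random modular instances in [4], [18]. Testing columns for membership in a signal subspace is the MUSIC principle [7], which ordinarily needs $d$ snapshots. Our contribution is to show that these ideas solve (2) from one real-valued snapshot on every integer dictionary, to extend them to dictionaries with arbitrary real parameters, and to establish limits on what can be improved.

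### B. Preliminary Definitions and Problem Statement

Let $S$ be the support of $x\neq0$, let $\bar x$ be the vector of nonzeros, and let $V=\mathrm{span}(\Phi_S)$. We call $S$ *identifiable* if the columns of $\Phi_S$ are independent and no other column lies in $V$. The *spark* of $\Phi$ is the size of its smallest dependent set of columns. Every support with $|S|<\mathrm{spark}(\Phi)-1$ is identifiable.

The nonzeros are *$\rho$-continuous* if they are drawn independently, after $\Phi$ and $S$ are fixed, from densities bounded by $\rho$. For complex coefficients, the density bound is required only of the real parts.

The data have *precision $p$* if $y$ is rational and $\|\varepsilon\|_2\le2^{-p}$. The noise is otherwise arbitrary and may depend on $x$. We set $\lambda=4^{-p}$. Polynomial time means polynomial in $n$, $m$, $p$, and the bit length of the input.

An *integer dictionary* has integer entries and column norms at most $L$, where $L\ge2$. Clearing denominators puts any rational dictionary in this form. Rescaling columns, for instance to unit norm, can be absorbed into $x$ and affects only $\rho$.

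Our goal is to reach the identifiability limit in polynomial time with $p$ polynomial in the problem size. This means exponentially small noise. The results therefore concern the complexity of (2), and not estimation at ordinary signal-to-noise ratios.

### C. Overview

Section II adapts (3) to the integer lattice and expresses the new cost in a dual space. Section III shows that, for continuous coefficients, all of its local minima reveal a maximally sparse solution. Section IV treats dictionaries with real or complex parameters. Section V considers point masses and the required precision, and Section VI concludes. Proofs are collected in the Appendix.

## II. A Log-Determinant Cost on the Integer Lattice

### A. Cost Function in Signal Space

Suppose that in (3) only $k$ independent columns $B_k$ are active, with a common variance tending to infinity. Up to terms that do not depend on the choice of these columns, the cost becomes

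$$\log|B_k^TB_k|+\frac{\mathrm{dist}^2(y,\mathrm{span}\,B_k)}{\lambda}.$$

For integer vectors, the first term measures the arithmetic complexity of the subspace. It is nonnegative, and for independent active columns it is at most $2d\log L$.

We make three changes. We allow all integer vectors as candidates, rather than only the columns of $\Phi$. We pass the data term through $\log(1+\cdot)$. Finally, we sum over a nested sequence of models.

Thus, for an integer matrix $B=[b_1,\dots,b_n]$ with determinant $\pm1$, let $B_k=[b_1,\dots,b_k]$ and define

$$\mathcal L(B)=\sum_{k=1}^{n-1}\left[\log|B_k^TB_k|+\log\left(1+\frac{\mathrm{dist}^2(y,\mathrm{span}\,B_k)}{\lambda}\right)\right]. \tag{4}$$

An *exchange* replaces $(b_k,b_{k+1})$ by $(b_{k+1}+gb_k,\ b_k)$ for an integer $g$. We call $B$ a *local minimum* if no exchange lowers (4) by more than $\log(4/3)$. This includes every exact local minimum. Since $\mathcal L\ge0$, descent from $B=I$ reaches a local minimum after $O(n\log(2+\|y\|_2^2/\lambda))$ exchanges.

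### B. Cost Function in the Dual Space

Equip $\mathbb Z^n$ with the inner product whose norm is

$$\|u\|_y^2=\|u\|_2^2+\frac{(u^Ty)^2}{\lambda}. \tag{5}$$

Short vectors in this norm are approximate integer relations among the entries of $y$.

Let a lattice basis $u_1,\dots,u_r$ have Gram–Schmidt lengths $\beta_j$ and coefficients $\mu_{jl}$. It is *reduced* if

$$|\mu_{jl}|\le\tfrac12\quad\text{and}\quad\beta_{j+1}^2+\mu_{j+1,j}^2\beta_j^2\ge\tfrac34\beta_j^2$$

for all admissible indices. The first condition can always be enforced by *size reduction*, which subtracts from each vector integer multiples of its predecessors. We use three facts from [15, Sec. 1].

- **(F1)** For rational input, the LLL algorithm computes a reduced basis in polynomial time.
- **(F2)** A reduced basis satisfies $\|u_j\|^2\le2^{t-1}\beta_t^2$ for $j\le t$.
- **(F3)** If $v_1,\dots,v_t$ are independent lattice vectors, a reduced basis satisfies $\|u_j\|^2\le2^{r-1}\max_i\|v_i\|^2$ for $j\le t$.

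*Lemma 1:* Let $u_1,\dots,u_n$ be the columns of $B^{-T}$ in reverse order, so that $u_1,\dots,u_{n-k}$ span the orthogonal complement of $\mathrm{span}\,B_k$. Then $B$ is a local minimum of (4) if and only if this basis, after size reduction, is reduced for the norm (5).

The LLL algorithm is therefore a descent method for (4). Given an upper bound $d$ on $\|x\|_0$, put

$$R=2^{n/2}L^d,\qquad Q=RL. \tag{6}$$

The estimator has three steps.

1. Compute a reduced basis $u_1,\dots,u_n$ of $\mathbb Z^n$ for the norm (5).
2. Let $\hat V$ be the orthogonal complement of those $u_j$ with $\|u_j\|_y\le R$.
3. Select a maximal independent set among the columns of $\Phi$ lying in $\hat V$, and obtain $\hat x$ by least squares on those columns.

The dictionary itself is used only in the last step.

## III. Local Minima Conditions

### A. Conditions for Removing All Misleading Local Minima

The relevant property of the coefficients is their distance from a small integer relation,

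$$\Delta_Q(x)=\min\left\{|c^T\bar x|:\ c\in\mathbb Z^{|S|},\ 0<\|c\|_\infty\le Q\right\}.$$

*Theorem 1:* Let $\Phi$ be any integer dictionary, let $\|x\|_0\le d$, and suppose that the data have precision $p$ with

$$2^{-p}Q<\Delta_Q(x). \tag{7}$$

Then the following hold.

1. At every local minimum of (4), the first $\dim V$ columns of $B$ span $V$. Moreover, $\hat V=V$.
2. The columns selected in Step 3 form the support of a maximally sparse representation of $\Phi x$, and $\|\Phi\hat x-\Phi x\|_2\le2^{-p}$.
3. If $S$ is identifiable, the selected set is $S$, and $\|\hat x-x\|_\infty\le L^{d-1}2^{-p}$.

No coherence, restricted isometry, or spark assumption is made. The number of columns $m$ does not appear in (7).

### B. Admissible Coefficient Distributions

*Theorem 2:* Let $\Phi$ be any integer dictionary and $S$ any support of size at most $d$.

1. If the nonzeros are $\rho$-continuous, then (7) holds with probability at least $1-\delta$ whenever
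$$p\ge(d+1)\log_2(3Q)+\log_2(\rho/\delta). \tag{8}$$
Hence the estimator finds a maximally sparse support in polynomial time at precision $O(dn+d^2\log L+\log(\rho/\delta))$.
2. If each ordered nonzero magnitude is at most $1/(3Q)$ times its predecessor, then $\Delta_Q(x)\ge\frac12\min_{i\in S}|x_i|$.

The second statement is the analogue, for the cost (4), of the highly scaled regime in [23, Theorem 8], with an explicit ratio. The first shows that scale separation is only one way to satisfy (7). Gaussian coefficients satisfy it too. So do coefficients that are uniform on $[1,1+2^{-k}]$, at a cost of only $k$ additional bits.

When $\mathrm{spark}(\Phi)=n+1$, recovery therefore extends to $d=n-1$. The algorithm needs no knowledge of the distribution. Random dictionaries with only two entry values come almost as close to the limit.

*Corollary 1:* Let $\Phi$ have independent uniform $\pm1$ entries, let $S$ be a fixed support of size $d$, and let the nonzeros be $\rho$-continuous. If

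$$n\ge d+\log_2(m/\delta),$$

then the estimator recovers $S$ with probability at least $1-2\delta$ at precision $O(dn+d^2\log n+\log(\rho/\delta))$.

For random sign dictionaries and sparse Gaussian signals, the noiseless hard phase is thus not a barrier to all polynomial-time algorithms.

## IV. Structured Dictionaries

Many dictionaries of interest are irrational but are generated by a few physical constants. We call $\Phi$ *parametric of type $(s,D,L)$* if

$$\Phi_{ki}=F_{ki}(\theta_1,\dots,\theta_s),\qquad\theta_j\in\mathbb C,\quad|\theta_j|\le1,$$

where each $F_{ki}$ is an integer polynomial of degree at most $D$ in each variable, and the absolute values of its coefficients sum to at most $L$. We assume that the algorithm can obtain the $\theta_j$ and the entries of $\Phi$ to polynomially many bits. Examples include:

- any dictionary whose entries come from a fixed finite real or complex alphabet, after overall scaling;
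- Fourier and array dictionaries with entries $\theta^{t_ki}$, for integer sampling positions $t_k\ge0$ and an arbitrary frequency spacing;
- Gaussian blur dictionaries with entries $\theta^{(t_k-i)^2}$ and an arbitrary kernel width.

The subspace $V$ now need not satisfy any integer relation. We search instead for relations whose entries are polynomials in $\theta$. The difficulty is that a nonzero polynomial can be arbitrarily small at $\theta$, so a single short lattice vector may carry no information. Using all short vectors of a reduced basis avoids any arithmetic assumption on $\theta$.

*Theorem 3:* Let $\Phi$ be parametric of type $(s,D,L)$, and let $S$ be any support of known size $d<m$. Suppose that, for a known $\omega\in(0,1]$,

$$\|\Phi_{S\cup\{i\}}v\|_2\ge\omega\|v\|_2\quad\text{for all }v\text{ and all }i\notin S. \tag{9}$$

Let the nonzeros be $\rho$-continuous, and put $r=n(dD+1)^s$. At a precision

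$$p=O\big(r^2+rd\log(2dL)+d\log(1/\omega)+\log(\rho/\delta)\big),$$

a deterministic algorithm recovers $S$ with probability at least $1-\delta$. Its running time is polynomial in $r$, $m$, $p$, and the input length.

Condition (9) holds for some $\omega>0$ exactly when $S$ is identifiable, and $\omega$ enters only logarithmically. For fixed $s$ and polynomially bounded $D$, $\log L$, and $\log(1/\omega)$, both the time and the precision are polynomial.

*Corollary 2:* Let $m$ be prime, and let $\Phi$ consist of any $d+1$ distinct rows of the $m\times m$ Fourier matrix. For every support of size $d$ and $\rho$-continuous nonzeros, the support is recovered with probability at least $1-\delta$ in polynomial time, at a precision polynomial in $m$ and $\log(\rho/\delta)$.

The sampling pattern is arbitrary, and the active frequencies need not be separated. For comparison, Prony's method uses $2d$ equally spaced samples, although it handles all coefficient values.

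## V. Worst-Case Scenarios

### A. Distributions With Point Masses

Equal magnitudes give $\Delta_Q(x)=0$ whenever there are at least two nonzeros. This reflects a real obstruction: the reduction from exact cover in [16] shows that (2) is NP-hard even for $0/1$ dictionaries and nonzeros all equal to one. The next result shows that any positive probability of ties is enough for hardness.

In the *short integer solution* (SIS) problem, one is given a uniformly random $A\in\mathbb Z_q^{r\times N}$. The task is to find an integer vector $v\ne0$ with $Av\equiv0\pmod q$ and $\|v\|_\infty\le c_0$. We take $N=r^2$, $q$ the least prime above $r^4$, and $c_0$ constant. A polynomial-time algorithm that succeeds with constant probability would approximate the shortest independent vectors problem on every lattice within a polynomial factor [1], [10]. This is widely assumed to be impossible.

*Theorem 4:* Let $P$ be a fixed distribution on $\mathbb R\setminus\{0\}$ consisting of finitely many point masses, at least one, and possibly a component with a density. Assume that its components can be sampled to any polynomial number of bits in polynomial time.

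Suppose that, at some polynomial precision, a randomized polynomial-time algorithm finds a maximally sparse support for $\Phi x$ with probability at least $1/2$, for every integer dictionary and every support, when the nonzeros are i.i.d. from $P$. Then SIS, with $c_0$ depending only on $P$, can be solved in polynomial time with probability at least $1/2-o(1)$.

Theorems 2 and 4 give a dichotomy for samplable mixtures of a bounded density and finitely many point masses. If SIS is hard, then (2) is tractable over all integer dictionaries and supports exactly when there is no point mass. The hard dictionaries do not have full spark, and their signals have many maximally sparse representations. Theorem 4 makes no claim about full-spark dictionaries.

On a random dictionary with sufficiently long entries, point masses become helpful instead.

*Theorem 5:* Let the entries of $x$ on an unknown set $J$, with $|J|\le d<n$, be $\rho$-continuous. Let all other entries be fixed integers of magnitude at most $M$, where $M\ge1$. Let $\Phi$ have independent entries uniform on $\{1,\dots,2^b\}$, where

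$$b(n-d)\ge c_1\big[m(m+\log M)+\log(1/\delta)\big]$$

and $c_1$ is an absolute constant. At a precision polynomial in $m$, $n$, $b$, $\log M$, and $\log(\rho/\delta)$, a polynomial-time algorithm recovers $J$ and all the integer entries with probability at least $1-\delta$. On this event $\Phi_J$ has independent columns, so least squares recovers the remaining entries up to the effect of the noise.

One measurement beyond the number of continuous entries is therefore enough, however many integer entries are nonzero. For an i.i.d. source mixing a bounded density with finitely many integer values, this attains the optimal rate of [24] without spatial coupling. The case $J=\emptyset$ is of the type treated in [8], [9], and the second half of our proof follows those papers.

### B. The Required Precision

*Theorem 6:*

1. For an integer dictionary with $\mathrm{spark}(\Phi)=n+1$, a support of size $d<n$, and $\rho$-continuous nonzeros, the support can be recovered in polynomial time with probability at least $1-\delta$ at precision
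$$O\left(dn+\frac{n^2}{n-d}\log L+\log(\rho/\delta)\right).$$
2. Let $2\le d<n<m$, and let $K>\binom m{n-1}$ be an integer. There is an integer dictionary with spark $n+1$ and entries of magnitude at most $K$ with the following property. If $2^{-p}\ge40\sqrt n\,K^{-(d-1)}$, then every estimator, regardless of running time, misidentifies some support of size $d$ with probability at least $1/3$, for standard Gaussian nonzeros and suitable noise of norm at most $2^{-p}$.
3. Let
$$\Phi=\begin{bmatrix}I_d&I_d\\0&\mathbf 1^T\end{bmatrix}.$$
Suppose that an algorithm recovers every identifiable support of size $d$ with probability at least $1/2$ at precision $p$, when the nonzeros are i.i.d. uniform on $[0,1]$. Then it recovers any $z\in\{0,1\}^d$ from $(a,a^Tz)$ with probability at least $1/2$, where the $a_i$ are uniformly random integers of $p+\lceil\log_2(2d)\rceil$ bits.

Part 2 shows that exponentially small noise is necessary for any guarantee covering all integer dictionaries. If $d/n$ is bounded away from $0$ and $1$ and $\log K\ge n$, Parts 1 and 2 match up to a constant factor.

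Part 3 explains the quadratic term in (8). On this dictionary Theorem 2 requires $O(d^2)$ bits. Reducing that to $d^{2-c}$ for some $c>0$ would improve the Lagarias–Odlyzko bound for random subset sum [8], [14] by a polynomial factor, which to our knowledge remains open.

## VI. Conclusion

For integer and parametric dictionaries at polynomial precision, continuous coefficients allow polynomial-time recovery whenever the support is identifiable. In the parametric case, the precision also depends on $\log(1/\omega)$.

In this setting the two questions of [23] have definite answers. The distribution of the nonzeros matters: among the mixtures considered in Section V-A, and assuming SIS is hard, the presence of a point mass decides tractability over all integer dictionaries. When the nonzeros have bounded densities, a single algorithm attains the optimal number of measurements without knowing those densities.

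The results have limits. They concern the modified cost (4), and do not settle the conjecture of [23] about the local minima of (3). They cover a Gaussian dictionary that is rounded before the measurements are taken, but not an ideal one with $nm$ independent real entries. They also leave open whether the hard phase persists at inverse polynomial noise. They do show that an explanation of this phase for discrete dictionaries must depend on the precision of the data.

## Appendix

We repeatedly use the fact that the Gram determinant of independent integer vectors is a positive integer, together with the following two observations.

**(O1)** *A subspace $U$ spanned by $k$ independent integer vectors of norm at most $L$ is orthogonal to $n-k$ independent integer vectors of norm at most $L^k$.*

To see this, choose $k$ rows with a nonzero minor. For each remaining row, form the vector of signed maximal minors of the resulting $(k+1)\times k$ submatrix, padded with zeros. This vector is orthogonal to $U$, and among the remaining rows it is nonzero only in its own. The Cauchy–Binet formula and Hadamard's inequality bound its norm by $L^k$.

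**(O2)** *A vector with $n$ independent entries, each uniform on $K$ values, lies in a given affine subspace of dimension at most $d$ with probability at most $K^{d-n}$* [19].

Indeed, on that subspace some $d$ coordinates determine all the others.

*Proof of Lemma 1:* Put $j=n-k$ and $U_j=[u_1,\dots,u_j]$. Since $|B^TB|=1$, Jacobi's identity for complementary minors gives $|B_k^TB_k|=|U_j^TU_j|$. Also,

$$\mathrm{dist}^2(y,\mathrm{span}\,B_k)=y^TU_j(U_j^TU_j)^{-1}U_j^Ty.$$

By the matrix determinant lemma,

$$\mathcal L(B)=\sum_{j=1}^{n-1}\log\left|U_j^T(I+yy^T/\lambda)U_j\right|=\sum_{j=1}^{n-1}\log(\beta_1^2\cdots\beta_j^2).$$

An exchange at position $k$ replaces $(u_j,u_{j+1})$ by $(u_{j+1}-gu_j,\ u_j)$. It changes only the $j$th determinant, which it multiplies by

$$\frac{\beta_{j+1}^2+(\mu_{j+1,j}-g)^2\beta_j^2}{\beta_j^2}.$$

Thus $B$ is a local minimum exactly when this ratio is at least $3/4$ for every $j$, with $g$ an integer nearest to $\mu_{j+1,j}$. Size reduction preserves the $\beta_j$ and the spans of the $U_j$, and it subtracts such an integer from $\mu_{j+1,j}$. The equivalence follows. ∎

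*Proof of Theorem 1:* We first show that

$$u\in\mathbb Z^n,\quad\|u\|_2\le R,\quad|u^Ty|\le R2^{-p}\quad\Longrightarrow\quad u\perp V. \tag{10}$$

The vector $c=\Phi_S^Tu$ has integer entries and satisfies $\|c\|_\infty\le Q$. Moreover,

$$|c^T\bar x|=|u^T(y-\varepsilon)|\le2R2^{-p}\le Q2^{-p}<\Delta_Q(x).$$

Hence $c=0$, proving (10). In particular, every integer vector with $\|u\|_y\le R$ is orthogonal to $V$.

Let $k=\dim V\le d$. By (O1), there are $n-k$ independent integer vectors $v\perp V$ with $\|v\|_2\le L^d$. For these, $v^Ty=v^T\varepsilon$, so $\|v\|_y^2\le2L^{2d}$. By (F3), the first $n-k$ vectors of any reduced basis satisfy $\|u_j\|_y\le R$.

By (10), these vectors span $V^\perp$. No further basis vector can have norm at most $R$, since it too would lie in $V^\perp$. This gives $\hat V=V$, and Lemma 1 gives the assertion about local minima.

The columns lying in $V$ include those indexed by $S$. Step 3 therefore selects a basis of $V$, which represents $\Phi x$ using at most $k$ columns.

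Now suppose that $\Phi x$ lies in the span $U$ of at most $k$ columns. The vectors that (O1) supplies for $U$ satisfy the hypotheses of (10). Hence $U^\perp\subseteq V^\perp$, that is, $V\subseteq U$. Every representation of $\Phi x$ consequently needs at least $k$ columns, and the selected support is maximally sparse. Since $\Phi\hat x-\Phi x$ is the projection of $\varepsilon$ onto $V$, Part 2 follows.

If $S$ is identifiable, Step 3 can only select $S$. The least squares error in coordinate $i$ is at most $\|\varepsilon\|_2$ divided by the distance from $\phi_i$ to the span of the other selected columns. The square of this distance is a ratio of Gram determinants, and is at least $L^{-2(d-1)}$. This proves Part 3. ∎

*Proof of Theorem 2:* Fix an integer vector $c\ne0$ and an index $j$ with $|c_j|\ge1$. Given the other coefficients, the event $|c^T\bar x|\le t$ confines $\bar x_j$ to an interval of length at most $2t$. A union bound gives

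$$\Pr\{\Delta_Q(x)\le t\}\le2\rho t\,(3Q)^d. \tag{11}$$

With $t=2^{-p}Q$, this is at most $\delta$ under (8). The running time follows from (F1) and rational linear algebra.

For Part 2, order the coefficients by decreasing magnitude, let $j$ be the first index with $c_j\ne0$, and put $\nu=1/(3Q)$. Then

$$|c^T\bar x|\ge|\bar x_j|\left(1-\frac{Q\nu}{1-\nu}\right)\ge\frac{|\bar x_j|}2 .$$

This is the claimed bound. ∎

*Proof of Corollary 1:* Reveal the active columns first. By (O2), each lies in the span of its predecessors with probability at most $2^{d-n}$. Each inactive column lies in $V$ with probability at most $2^{d-n}$. Thus $S$ is identifiable with probability at least $1-m2^{d-n}\ge1-\delta$. Now apply Theorems 1 and 2 with $L=\max(2,\sqrt n)$. ∎

*Proof of Theorem 3:* Index the coordinates of $\mathbb Z^r$ by pairs $(k,\alpha)$, where $1\le k\le n$ and $\alpha\in\{0,\dots,dD\}^s$. For $a\in\mathbb Z^r$, define $h(a)\in\mathbb C^n$ by

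$$h(a)_k=\sum_\alpha a_{k\alpha}\theta^\alpha.$$

Transposes below involve no complex conjugation. Set

$$R_0=(d+1)!\,L^d,\qquad R_1=2^{r/2}R_0,\qquad\tau=\frac{2^{-n/2}\omega^{d+1}}{3rR_1^r},\qquad\eta=2r2^{-p}.$$

Since $|\theta^\alpha|\le1$, we can compute from $y$ a vector $w$, with rational real and imaginary parts, that is within Euclidean distance $\eta$ of $(\theta^\alpha(\Phi x)_k)_{k,\alpha}$. Then

$$|a^Tw-h(a)^T\Phi x|\le\eta\|a\|_2. \tag{12}$$

The algorithm computes a reduced basis $u_1,\dots,u_r$ of $\mathbb Z^r$ for the norm

$$\|a\|_w^2=\|a\|_2^2+|a^Tw|^2/\eta^2.$$

It retains those $u_j$ with $\|u_j\|_w\le R_1$. It assigns to column $i$ the score $\max_j|h(u_j)^T\phi_i|$, where the maximum is over the retained vectors.

We show that inactive columns score at least $3\tau$, and that, with probability at least $1-\delta$, active columns score at most $\tau$. Computing the scores to within $\tau/2$ and thresholding at $2\tau$ then returns $S$.

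*Inactive columns.* Fix $i\notin S$. By (9) and the Cauchy–Binet formula, some maximal minor of $\Phi_{S\cup\{i\}}$ has modulus at least $2^{-n/2}\omega^{d+1}$. Expand this minor along column $i$. Its $d+1$ cofactors are integer polynomials in $\theta$ of degree at most $dD$ in each variable. The absolute coefficients of each sum to at most $d!\,L^d$. They therefore define $a\in\mathbb Z^r$ with

$$\|a\|_2\le R_0,\qquad h(a)^T\Phi_S=0,\qquad|h(a)^T\phi_i|\ge2^{-n/2}\omega^{d+1}. \tag{13}$$

By (12), $\|a\|_w^2\le2R_0^2$.

Write $a=\sum_{j\le t}g_ju_j$ with integer $g_j$ and $g_t\neq0$. Then $\beta_t\le\|a\|_w$. By (F2), $\|u_j\|_w\le R_1$ for all $j\le t$, so all these vectors are retained.

The number $|g_j|$ is a ratio of two Euclidean $t$-dimensional volumes. The numerator is the volume spanned by $u_1,\dots,u_t$ with $u_j$ replaced by $a$, which is at most $R_1^t$. The denominator is the volume spanned by $u_1,\dots,u_t$, which is at least $1$. Thus $|g_j|\le R_1^r$. Since $h$ is linear, (13) implies that $|h(u_j)^T\phi_i|\ge3\tau$ for some $j\le t$.

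*Active columns.* Fix $a\in\mathbb Z^r$ such that $\|a\|_2\le R_1$ and $|h(a)^T\phi_i|>\tau$ for some $i\in S$. Given the other coefficients, the event

$$|h(a)^T\Phi x|\le2R_1\eta \tag{14}$$

confines $x_i$ to a disc of radius at most $2R_1\eta/\tau$. Its probability is therefore at most $4\rho R_1\eta/\tau$.

There are at most $(3R_1)^r$ such vectors $a$. Hence, if

$$\eta\le\frac{\delta\tau}{4\rho R_1(3R_1)^r}, \tag{15}$$

then with probability at least $1-\delta$ none of them satisfies (14). By (12), every retained vector does satisfy (14). On this event, all active columns therefore score at most $\tau$.

Finally, $\log R_1=O(r+d\log(2dL))$, so (15) holds at the stated precision. ∎

*Proof of Corollary 2:* The dictionary is parametric of type $(1,m-1,1)$, with $\theta$ a primitive $m$th root of unity. By Chebotarev's theorem, every square submatrix of a Fourier matrix of prime order is nonsingular [20].

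Each minor of order $d+1$ is thus a nonzero algebraic integer in $\mathbb Q(\theta)$. Its $m-1$ conjugates have modulus at most $(d+1)!$, and their product is a nonzero integer. The minor therefore has modulus at least $((d+1)!)^{-(m-2)}$.

The largest singular value of the submatrix is at most $d+1$, and $(d+1)^d\le((d+1)!)^2$. Hence (9) holds with $\omega=((d+1)!)^{-m}$, and Theorem 3 applies. ∎

*Proof of Theorem 4:* Given an SIS instance $A$, regard its entries as integers in $[0,q)$ and form

$$\Phi=\begin{bmatrix}I_N&I_N\\0&A\end{bmatrix}.$$

Independently draw $z$ uniformly from $\{0,1\}^N$ and $\xi_1,\dots,\xi_N$ from $P$. Place the coefficient $\xi_i$ on column $i+Nz_i$. Writing $\circ$ for the entrywise product, we have

$$\Phi x=(\xi,\ A(z\circ\xi)).$$

Run the assumed algorithm on $y=(\tilde\xi,A(z\circ\tilde\xi))$. Here $\tilde\xi$ is a sufficiently accurate rational approximation to $\xi$, in which every occurrence of a given point mass receives the same value.

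Suppose that the algorithm succeeds. Its support has at most $N$ elements. Since every $\xi_i$ is nonzero, that support contains exactly one of the columns $i$ and $i+N$, and the corresponding coefficient is $\xi_i$. It therefore encodes a vector $z'\in\{0,1\}^N$ with

$$A\big((z-z')\circ\xi\big)=0. \tag{16}$$

Fix a point mass $\xi^*$ of $P$ with probability $\pi>0$, and let $I=\{i:\xi_i=\xi^*\}$. With probability $1-o(1)$, we have $|I|\ge\pi N/2$.

Condition on $A$, $\xi$, $\tilde\xi$, the entries of $z$ outside $I$, and the internal randomness of the algorithm. The input then depends on $z_I$ only through $A_Iz_I$, which takes at most $(Nq)^r$ values. The conditional probability that the output satisfies $z'_I=z_I$ is thus at most $(Nq)^r2^{-|I|}$. This is $o(1)$ when $|I|\ge\pi r^2/2$. With probability at least $1/2-o(1)$, then, (16) holds with $z'_I\ne z_I$.

Fix a $\mathbb Q$-linear map $\psi$ from the rational span of the point masses to $\mathbb Q$ that is integer valued on the point masses and has $\psi(\xi^*)\ne0$. Almost surely, the samples from the continuous component are linearly independent over $\mathbb Q$ modulo that span. We may therefore extend $\psi$ so that it vanishes on them.

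Applying $\psi$ to (16) gives $Av=0$, where

$$v_i=(z_i-z'_i)\,\psi(\xi_i).$$

This vector is integral and nonzero, and its entries are bounded by a constant depending only on $P$. It can be computed because we know the component from which each $\xi_i$ was drawn. It solves the SIS instance. ∎

*Proof of Theorem 5:* Let $z$ be the integer vector that agrees with $x$ outside $J$ and vanishes on $J$. Put $W=\mathrm{span}(\Phi_J)$. Up to noise, $(y,1)$ is the combination, with coefficients $(x_J,1)$, of the integer vectors

$$(\phi_i,0)\quad(i\in J)\qquad\text{and}\qquad(\Phi z,1).$$

These are at most $d+1$ vectors of norm at most $1+mM2^b\sqrt n$.

For $t<1$, the bound (11), with $d+1$ in place of $d$, also applies to $(x_J,1)$. Indeed, a nonzero integer combination involving only the last entry has magnitude at least $1$. By Theorem 1, Steps 1 and 2 of the estimator therefore find

$$V'=\{(v+t\Phi z,\ t):v\in W,\ t\in\mathbb R\}$$

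with probability at least $1-\delta/2$, at polynomial precision. These steps do not require knowledge of the generating vectors.

By (O2), except with probability $m2^{-b(n-d)}$, the columns of $\Phi_J$ are independent and no other column lies in $W$. In that case

$$J=\{i:(\phi_i,0)\in V'\}.$$

Next consider the lattice

$$\Lambda=\{(w,t)\in\mathbb Z^{m+1}:\ w_J=0,\ (\Phi w,t)\in V'\}.$$

It is the integer kernel of a known rational matrix, so a basis can be computed in polynomial time [12]. It contains $(z,1)$. By (F3), LLL in the Euclidean norm returns a nonzero $(w,t)\in\Lambda$ of length at most

$$R_2=2^{m/2}M\sqrt{m+1}.$$

Fix an integer vector $(w,t)$ with $w_J=0$ and $w\ne tz$. Membership in $\Lambda$ means that $\Phi(w-tz)\in W$. Choose $i\notin J$ with $w_i\ne tz_i$, and condition on all other columns. Membership then places $\phi_i$ in an affine subspace of dimension at most $d$. By (O2), this has probability at most $2^{-b(n-d)}$.

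A union bound over all such vectors of length at most $R_2$ shows that the total failure probability due to $\Phi$ is at most

$$\left(m+(3R_2)^{m+1}\right)2^{-b(n-d)}.$$

This is at most $\delta/2$ for a suitable $c_1$. Outside these failure events, the returned vector satisfies $w=tz$. It follows that $t\ne0$ and $z=w/t$. ∎

*Proof of Theorem 6:* *Part 1.* By the Bombieri–Vaaler form of Siegel's lemma [2], the system $\Phi_S^Tv=0$ has a nonzero integer solution with

$$\|v\|_\infty\le|\Phi_S^T\Phi_S|^{1/(2(n-d))}\le L^{d/(n-d)}.$$

By (F3), the first vector of a reduced basis for (5) satisfies

$$\|u_1\|_y\le R_3:=2^{n/2}\sqrt n\,L^{d/(n-d)}.$$

Put $Q_3=R_3L$. By (11), at the stated precision,

$$2^{-p}\max(Q_3,L^{n-1})<\Delta_{Q_3}(x)$$

with probability at least $1-\delta$. The argument for (10) then gives $u_1\perp V$.

The set $T=\{i:u_1^T\phi_i=0\}$ therefore contains $S$. By the spark assumption, it consists of at most $n-1$ independent columns. As in the proof of Theorem 1, least squares on $T$ has error at most $e=L^{n-2}2^{-p}$ in each coordinate. Every nonzero magnitude is at least $\Delta_{Q_3}(x)>2e$. Keeping the estimated coefficients of magnitude greater than $e$ returns $S$.

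*Part 2.* With $e_j$ denoting the standard basis vectors, take

$$\psi_j=Ke_j-e_{j+1}\quad(1\le j<d),\qquad\phi=Ke_{d+1},\qquad\phi'=Ke_{d+1}+e_1.$$

Together with $e_{d+2},\dots,e_n$, these form a basis of $\mathbb R^n$.

Append further columns from $\{1,\dots,K\}^n$ one at a time, avoiding every hyperplane spanned by $n-1$ existing columns. This is possible because there are fewer than $K$ such hyperplanes, each containing at most $K^{n-1}$ candidates. The resulting dictionary has spark $n+1$. Note also that $K\ge4$.

Telescoping gives

$$\phi'=\phi+\sum_{j<d}K^{-j}\psi_j+K^{-(d-1)}e_d.$$

Compare the supports $\{\psi_1,\dots,\psi_{d-1},\phi\}$ and $\{\psi_1,\dots,\psi_{d-1},\phi'\}$ under noise $\mathcal N(0,\sigma^2I)$, with $\sigma=4K^{-(d-1)}$. Given the last coefficient $\bar x_d$, passing from the first support to the second amounts to shifting each $\bar x_j$, $j<d$, by $K^{-j}\bar x_d$, and shifting the noise by $K^{-(d-1)}\bar x_de_d$.

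By data processing, the Kullback–Leibler divergence between the two distributions of $y$ is at most

$$\frac12\left(\frac1{K^2-1}+\frac1{16}\right)<0.065.$$

Pinsker's inequality bounds their total variation distance by $0.19$. Every estimator therefore errs with probability at least $0.4$ on one of the two supports.

By Markov's inequality, the noise norm is at least $10\sigma\sqrt n$ with probability at most $0.01$. Replace the noise by zero on this event. Its norm is then strictly below $2^{-p}$, and the error probability remains above $1/3$. The same holds after $y$ is rounded to a sufficiently fine rational grid, with the truncation level lowered slightly.

*Part 3.* For $z\in\{0,1\}^d$, let $S=\{i+dz_i:1\le i\le d\}$. Its columns are independent and their span does not contain $e_{d+1}$. Every other column differs from an active one by $\pm e_{d+1}$, so $S$ is identifiable.

Let $p'=p+\lceil\log_2(2d)\rceil$, and let $a_i$ be uniform on $\{0,\dots,2^{p'}-1\}$. Set

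$$\bar x_i=2^{-p'}(a_i+U_i),$$

where the $U_i$ are independent and uniform on $[0,1]$. These coefficients are i.i.d. uniform on $[0,1]$. The known vector $y=2^{-p'}(a,a^Tz)$ satisfies

$$\|y-\Phi x\|_2\le2^{-p'}\sqrt{d+d^2}\le2^{-p}.$$

It is therefore a valid input at precision $p$, and recovering $S$ recovers $z$. ∎
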